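# Optimal low-rank Sinkhorn kernels via max-Sinkhorn scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn scaling can be run on a low-rank substitute for the Gaussian kernel matrix, provided that every entry is approximated in relative error. We ask how small the rank can be when the support of one distribution is given and the other distribution is arbitrary. In fixed dimension we answer this for every data set, up to logarithmic factors. The optimal rank is the eigenvalue of a variant of Sinkhorn scaling in which column sums are replaced by column maxima, and it is attained by nonnegative factors that can be computed efficiently. For data of intrinsic dimension $k$ in $\mathbb R^d$, the worst-case rank grows with the regularization parameter as $\eta^{\theta}$, where $\theta=\sum_{i=1}^d2^{-\lceil i/k\rceil}$. For Lipschitz curves this is $\eta^{3/4}$ in the plane and $\eta^{7/8}$ in space. We also prove that on a grid the Nyström method needs the square of the optimal rank, wherever its landmarks are placed.

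## 1 Introduction

Let $\mathbf p$ and $\mathbf q$ be probability distributions on finite subsets $X$ and $Y$ of the ball $B_R\subset\mathbb R^d$. Their Sinkhorn distance (Cuturi, 2013) is

$$W_\eta(\mathbf p,\mathbf q)=\min_P\ \sum_{x,y}P_{xy}\|x-y\|^2-\eta^{-1}H(P),$$

where $P$ ranges over couplings and $H$ is the Shannon entropy. The minimizer $P^\eta$ is the unique diagonal scaling of $K_{xy}=e^{-\eta\|x-y\|^2}$ with marginals $\mathbf p$ and $\mathbf q$. Sinkhorn's algorithm finds it using matrix-vector products with $K$.

Altschuler, Bach, Rudi and Niles-Weed (2019) showed that $K$ can be replaced by any $\tilde K$ satisfying

$$\|\log K-\log\tilde K\|_\infty\le\varepsilon, \tag{1}$$

where the logarithm and the norm are entrywise. They also showed that the Sinkhorn projection is not Lipschitz under additive perturbations. To obtain (1), they compute a Nyström approximation whose additive error is below the smallest possible entry of $K$. With

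$$L:=2\eta R^2,$$

this gives rank $\tilde O(L^d)$ in general. On a sufficiently regular $k$-dimensional manifold $\Omega$ it gives rank $c_{\Omega,\eta}$ times a polylogarithm, with unspecified dependence on $\eta$.

Additive approximation is only one way to reach (1). This raises a question: *what is the smallest rank at which (1) can hold, and which property of the data determines it?* We study this question when $X$ is given and $Y$ may lie anywhere in the ball, so that only one of the two distributions needs to have any structure.

### 1.1 Our contributions

**(i) The optimal rank of every data set.** Scale the kernel on $X\times B_R$ so that every column has maximum one and all rows have the same mean, and call this mean $1/\lambda$. We prove that $\lambda$ is the optimal rank up to logarithmic factors, and we give an algorithm that attains it (Theorem 1). High accuracy and nonnegative factors cost only logarithms. The lower bound also applies to low-rank couplings chosen with knowledge of the marginals.

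**(ii) The sharp dependence on intrinsic dimension.** Known constructions give rank about $L^{\min(k,d/2)}$ for sets of dimension $k$. The true worst-case exponent is

$$\theta(k,d):=\sum_{i=1}^d2^{-\lceil i/k\rceil},$$

which equals $k(1-2^{-d/k})$ when $k$ divides $d$ (Theorem 2). Whenever $k<d$, it lies strictly between $k/2$ and $\min(k,d/2)$. Each additional ambient dimension increases it.

**(iii) A lower bound for the Nyström method.** On a grid, the rank $L^d$ is necessary for the Nyström method up to logarithms, although the optimum is $L^{d/2}$ (Theorem 3).

### 1.2 Prior work

Scetbon and Cuturi (2020) obtain (1) with positive random features that do not depend on the data. Their estimator is bounded by $O(L^{d/2})$ times its mean, so a Chernoff bound gives rank $\tilde O(L^{d/2}\varepsilon^{-2})$. Rounding $X$ to a net gives rank $O((L/\varepsilon)^k)$. Sui, Zhang and Tang (2026) study softmax matrices under row-wise $\ell_1$ error. They find the worst-case exponents $d/2$ for balls and $(d-1)/2$ for spheres, but do not characterize individual instances. Their lower bound uses a diagonally dominant matrix indexed by a grid, as does ours in Section 6.2. Altschuler and Parrilo (2023) bound the rank for additive error on algebraic varieties. Range searching applies the kernel in subquadratic time without a low-rank factorization (Gupta et al., 2025; Huang and Chen, 2026).

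The exponents $k$ and $d/2$ also appear in bounds on the sample complexity (Stromme, 2023) and the bias (Carlier, Pegon and Tamanini, 2022; Eckstein and Nutz, 2022) of entropic transport. The last two papers use the change of variables of Minty (1962), which we apply at several scales.

Our other tools are classical. The existence of $\lambda$ is an instance of nonlinear Perron–Frobenius theory (Gaubert and Gunawardena, 2004), and $\lambda$ is the Shtarkov (1987) integral of the normalized rows of the scaled kernel. Section 4.1 adapts the packing of Macbeath regions (Bárány and Larman, 1988) and the engulfing property of Monge–Ampère sections (Gutiérrez and Huang, 2000). The certificate in Section 7 was suggested by the lopsided polynomials of Purbhoo (2008). It combines a kernel of Ingham (1934) with a growth estimate in the spirit of Donnelly and Fefferman (1988).

### 1.3 Outline of paper

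Section 2 states the results and the algorithm. Section 3 analyzes the scaling, Section 4 turns it into a factorization, and Section 5 completes the proof of Theorem 1. Sections 6 and 7 prove Theorems 2 and 3. One lemma about polynomials is proved in the appendix.

## 2 Main result

### 2.1 Preliminaries and notation

**Problem setup.** Let $X\subset B_R$ consist of $n$ points. We assume $L\ge2$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. Let $r_\varepsilon(X,Y)$ be the least rank of a positive matrix $\tilde K$ satisfying (1), and put

$$r_\varepsilon(X):=\max_{Y\subset B_R\text{ finite}}r_\varepsilon(X,Y).$$

**Notation.** The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The same dependence is allowed in $O(\cdot)$, and $\tilde O(\cdot)$ also hides powers of $\log(nL/(\varepsilon\delta))$. We write $B$ for the closed unit ball, $|V|$ for volume normalized by $|B|=1$, $\#J$ for cardinality, and $E^\circ$ for the polar of a symmetric convex body $E$. Running times count operations on real numbers, including exponentials, logarithms and geometric tests of constant size.

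**Rescaling.** In all definitions and proofs from here on, we replace $x$ by $2\eta Rx$ and $y$ by $y/R$. Then $X\subset LB$, $Y\subset B$, and $K$ is a diagonal scaling of $e^{\langle x,y\rangle}$. Diagonal scaling affects neither the rank, nor (1), nor $P^\eta$. The theorems are stated in the original coordinates.

**Max-Sinkhorn scaling.** A *potential* is a function $\phi:X\to\mathbb R$. It determines

$$\psi(z)=\max_{x\in X}\{\langle x,z\rangle-\phi(x)\},\qquad D(x,z)=\phi(x)+\psi(z)-\langle x,z\rangle .$$

Thus $e^{-D}$ is a diagonal scaling of the kernel in which every column has maximum one. Each $D(x,\cdot)$ is convex and nonnegative, and $D(x,\cdot)-D(x',\cdot)$ is affine. For a probability measure $\mu$ on $B$, the row means are

$$M^\mu_\phi(x)=\int e^{-D(x,z)}\,d\mu(z).$$

We omit $\mu$ when it is uniform.

**Proposition 1.** *There is a potential $\phi^*$ for which $M_{\phi^*}$ is constant. If $1/\lambda$ denotes this constant, then every potential $\phi$ satisfies*

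$$\min_x M_\phi(x)\le1/\lambda\le\max_x M_\phi(x).$$

In particular, $\lambda=\lambda(X)\ge1$ is uniquely defined. We call it the *scaling number* of $X$.

### 2.2 Main result and proposed algorithm

> **Algorithm 1 (Max-Sink).** Input: $X,Y\subset B_R$ and $\eta,\varepsilon,\delta$.
>
> 1. For $m=2,4,8,\dots$, let $\mu$ be the empirical measure of $m$ uniform points in $B$. Starting from $\phi=0$, apply the update $\phi\leftarrow(1-1/L)(\phi+\log M^\mu_\phi)$ a total of $\lceil L\log 2L\rceil$ times. Stop doubling once $\min_xM^\mu_\phi(x)\ge C\log(m/\delta)/m$.
> 2. For each $x$, find a large ellipsoid on which $D(x,\cdot)$ is bounded by a constant (Lemma 5).
> 3. Choose a set $J\subset X$ of representatives and color it (Lemma 7).
> 4. Draw $\lceil C\,\#J\log(\#J/\delta)\rceil$ uniform points in $2B$, and return the factors $U,W$ defined in (6).

**Theorem 1.** *Let $\lambda=\lambda(X)$.*

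1. *The optimal rank satisfies*
$$c\lambda\le r_\varepsilon(X)\le C\lambda\log(2\lambda)\log^{2d}(2/\varepsilon).$$
2. *Suppose $\#Y\le n$. With probability at least $1-\delta$, Algorithm 1 runs in time $\tilde O(n\lambda(\lambda+L))$ and returns nonnegative matrices $U,W$ with at most $C\lambda\log(\lambda/\delta)\log^{2d}(2/\varepsilon)$ columns, such that $\tilde K=UW^\top$ satisfies (1). The factor $U$ does not depend on $Y$.*
3. *There are a distribution $\mathbf p$ on $X$ and a finitely supported distribution $\mathbf q$ on $B_R$ such that every coupling $\hat P$ of $\mathbf p$ and $\mathbf q$ with $\|\hat P-P^\eta\|_1\le1/2$ has rank at least $c\lambda$.*

For $\eta\in[1,n]$ and $R\ge1$, Theorem 5 of Altschuler et al. (2019) computes $W_\eta$ to additive accuracy $\varepsilon$ using $\tilde O(\eta R^4/\varepsilon)$ products with $\tilde K$ and $\tilde K^\top$. It requires (1) with an error of order $\varepsilon R^{-2}$, up to logarithms. This gives the following consequence.

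**Corollary 1.** *If $\eta\in[1,n]$, $R\ge1$ and $\#Y\le n$, then with probability at least $1-\delta$ the distance $W_\eta(\mathbf p,\mathbf q)$ can be computed to accuracy $\varepsilon$ in time $\tilde O(n\lambda(\lambda+\eta R^4/\varepsilon))$.*

We next determine how large $\lambda$ can be. For an integer $k\in[1,d]$ and $A\ge1$, say that $X$ has *dimension $k$ with constant $A$* if it can be covered by $At^{-k}$ balls of radius $tR$ for every $t\in[1/L,1]$.

**Theorem 2.** *Let $\theta=\theta(k,d)$.*

1. *If $X$ has dimension $k$ with constant $A$, then $\lambda(X)\le CAL^{\theta}\log^d(AL)$.*
2. *For every $L$ there is a set $X\subset B_R$ on the graph of a $3$-Lipschitz map $\mathbb R^k\to\mathbb R^{d-k}$ with $r_1(X)\ge cL^{\theta}$. Such a set has dimension $k$ with constant $C$.*
3. *In contrast, if $X$ lies on a $k$-dimensional submanifold without boundary of reach at least $\varrho R$, where $\varrho\le1$, then $\lambda(X)\le C\varrho^{k-d}L^{k/2}$. In particular, $\lambda(X)\le CL^{d/2}$ for every $X$.*

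The last result concerns all approximations whose columns are combinations of kernel functions. This includes the Nyström method, even with landmarks outside the data.

**Theorem 3.** *Let $X=Y=(R/L)\mathbb Z^d\cap B_R$. Suppose that $\tilde K$ satisfies (1) with $\varepsilon=1$, and that its columns lie in the span of the functions $x\mapsto e^{-\eta\|x-b_l\|^2}$ for some $b_1,\dots,b_r\in\mathbb R^d$. Then*

$$r\ge c\,\big(L/\log^{d+3}L\big)^d .$$

Our constants grow quickly with $d$, and we claim optimality for the rank only, not for the running time. The upper bounds apply to $Y=X$. However, we do not determine $r_\varepsilon(X,Y)$ when both sets are low-dimensional; see the remark in Section 6.2.

## 3 Max-Sinkhorn scaling

### 3.1 The scaling iteration

**Lemma 1.** *For any $\mu$ and any potentials $\phi,\phi'$, there is an $x$ with $M^\mu_\phi(x)\le M^\mu_{\phi'}(x)$.*

*Proof.* Let $x$ maximize $\phi-\phi'$, with value $s$. Then $\psi\ge\psi'-s$, so $D(x,\cdot)\ge D'(x,\cdot)$. ∎

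Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 2.** *Let $\gamma\in(0,1)$, $\phi_0=0$ and $\phi_{t+1}=(1-\gamma)(\phi_t+\log M^\mu_{\phi_t})$. Then $\operatorname{osc}\phi_t\le2L$ and*

$$\operatorname{osc}\log M^\mu_{\phi_t}\le2L\gamma+4L(1-\gamma)^t.$$

*Proof.* Define

$$S\phi(x)=\phi(x)+\log M^\mu_\phi(x)=\log\int e^{\langle x,z\rangle-\psi(z)}\,d\mu(z).$$

The map $S$ is nonexpansive in the sup norm, and $\|S0\|_\infty\le2L$. Hence $\|\phi_{t+1}-\phi_t\|_\infty\le2L(1-\gamma)^t$. Each $S\phi$ is $1$-Lipschitz on $X$, so its oscillation is at most $2L$. This gives the first claim. The second follows from the identity $\log M^\mu_{\phi_t}=\gamma S\phi_t+\phi_{t+1}-\phi_t$. ∎

*Proof of Proposition 1.* Lemma 2 gives potentials of oscillation at most $2L$ for which $\operatorname{osc}\log M_\phi$ tends to zero. The function $M_\phi$ depends continuously on $\phi$ and is unchanged when a constant is added to $\phi$. After subtracting constants, a subsequence therefore converges to a suitable $\phi^*$. The two inequalities are Lemma 1, applied to $\phi$ and $\phi^*$ in both orders. ∎

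### 3.2 Sections of a balanced potential

Call $\phi$ *$\kappa$-balanced* if $\max M_\phi\le\kappa\min M_\phi$. By Proposition 1, all values of $M_\phi$ then lie in $[1/(\kappa\lambda),\kappa/\lambda]$. The *sections* of $\phi$ are the convex sets

$$V_x(t)=\{z\in B:D(x,z)\le t\}.$$

**Lemma 3.** *There are $a\ge1$ and $c>0$, depending only on $d$ and $\kappa$, such that every $\kappa$-balanced potential satisfies, for all $x\in X$ and $t\ge0$,*

$$|V_x(t)|\le\kappa e^t/\lambda,\qquad |V_x(a)|\ge c/\lambda .$$

*Proof.* Constants in this proof may depend on $\kappa$. The first bound is Markov's inequality.

For the second, let $h=\min_BD(x,\cdot)$ and $V=V_x(h+1)$. Contracting toward a minimizer shows that $|V_x(h+t)|\le t^d|V|$ for $t\ge1$. Therefore

$$\frac1{\kappa\lambda}\le M_\phi(x)=\int_h^\infty e^{-t}|V_x(t)|\,dt\le Ce^{-h}|V|. \tag{2}$$

It remains to bound $h$. By John's theorem, $V$ contains an ellipsoid $z_0+E$, with $E$ centered at the origin and $|E|\ge d^{-d}|V|$. Choose $x'$ with $D(x',z_0)=0$. Since $D(x',\cdot)-D(x,\cdot)$ is affine, every $v\in E$ satisfies

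$$D(x',z_0+v)+D(x',z_0-v)=D(x,z_0+v)+D(x,z_0-v)-2D(x,z_0)\le2 .$$

Thus $z_0+E\subset V_{x'}(2)$, and the first bound gives $|V|\le C/\lambda$. Now (2) gives $h\le C$, and we take $a=C+1$. ∎

### 3.3 Sampling with a doubling trick

Put $\xi_m=\log(m/\delta)/m$.

**Lemma 4.** *Let $\mu$ be the empirical measure of $m\ge2$ uniform points in $B$. There is $C_1=C_1(d)\ge1$ such that, with probability at least $1-\delta/(2m)$, every closed convex $V\subset B$ satisfies*

$$\mu(V)\le C_1(|V|+\xi_m),\qquad |V|\le C_1(\mu(V)+\xi_m).$$

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of VC dimension $v$, they imply the following with probability $1-\delta'$: for every set in the class, each of its empirical and true probabilities is at most twice the other, plus $O((v\log m+\log(1/\delta'))/m)$.

Apply this to the class of ellipsoids, including degenerate ones. By John's theorem, $V$ lies between an ellipsoid and its dilate by the factor $d$. ∎

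**Lemma 5.** *With probability at least $1-\delta/2$, steps 1 and 2 of Algorithm 1 take time $\tilde O(n\lambda L)$. They produce a $C$-balanced potential and, for each $x\in X$, a point $z_x$ and a centered ellipsoid $E_x$ such that*

$$z_x+E_x\subset V_x(a),\qquad c/\lambda\le|E_x|\le C/\lambda. \tag{3}$$

*Proof.* With the stated probability, Lemma 4 holds for all $m=2,4,8,\dots$. Integrating it over the sections gives, for every potential,

$$M^\mu_\phi\le C_1(M_\phi+\xi_m),\qquad M_\phi\le C_1(M^\mu_\phi+\xi_m).$$

By Lemma 2, each round ends with $\operatorname{osc}\log M^\mu_\phi\le4$. Write the stopping rule as $\min M^\mu_\phi\ge C_2\xi_m$, with $C_2\ge2C_1$.

By Lemma 1,

$$\min M^\mu_\phi\ge e^{-4}\min M^\mu_{\phi^*}\ge e^{-4}\Big(\frac1{C_1\lambda}-\xi_m\Big).$$

So the doubling stops at $m=\tilde O(\lambda)$. Each update costs $O(nm)$, which gives the running time of step 1.

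At termination, $M_\phi$ and $M^\mu_\phi$ agree within a factor $2C_1$. Thus $\phi$ is $\kappa$-balanced with $\kappa=4e^4C_1^2$, which does not depend on $C_2$. Moreover $\xi_m\le2C_1\kappa/(C_2\lambda)$.

Let $H_x$ be the convex hull of the sample points in $V_x(a)$. Since $\mu(H_x)=\mu(V_x(a))$, Lemma 4 gives $|V_x(a)|\le C(|H_x|+\xi_m)$. If $C_2$ is large enough, Lemma 3 now gives $|H_x|\ge c/\lambda$.

Start from any of these sample points, and $d$ times add the one farthest from the current affine hull. If the successive distances are $h_1,\dots,h_d$, then $H_x$ lies in a box with sides $2h_i$, while the chosen simplex has Lebesgue volume $\prod_ih_i/d!$. The largest ellipsoid in this simplex satisfies (3). Finding it takes time $O(m)$ for each $x$. ∎

## 4 Kernel approximation from a balanced potential

In Sections 4, 5 and 6.1, fix a potential and ellipsoids as in Lemma 5. Call $Z_x=z_x+\frac12E_x$ the *core* of $x$.

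The construction has two steps. We first group $X$ into about $\lambda$ clusters, and give the clusters a few colors so that clusters of the same color barely interact. These clusters can then share their features. Each cluster is easy to approximate on its own core, and about $\lambda$ random shifts suffice to move every $y$ into every core.

### 4.1 Clustering and coloring

**Lemma 6.** *Let $x,x'\in X$, $z\in Z_{x'}$ and $t=a+D(x,z)$. Then $x-x'\in2tE_{x'}^\circ$ and $z_{x'}+E_{x'}\subset V_x(4t)$.*

*Proof.* The affine function $\ell=D(x,\cdot)-D(x',\cdot)+a$ has gradient $x'-x$. It satisfies $\ell(z)\le t$, and $\ell\ge D(x,\cdot)\ge0$ on $z_{x'}+E_{x'}$. That ellipsoid contains $z\pm v/2$ for every $v\in E_{x'}$, so $|\langle x-x',v\rangle|\le2t$. It is also contained in $z+\frac32E_{x'}$, so $\ell\le4t$ on it. ∎

Choose greedily a maximal set $J\subset X$ whose cores are pairwise disjoint. Assign to each $x$ a representative $j(x)\in J$ whose core meets $Z_x$. For $j=j(x)$, Lemma 6 applied at a point of $Z_x\cap Z_j$ gives

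$$x-j\in4aE_j^\circ,\qquad z_j+E_j\subset V_x(8a). \tag{4}$$

The convex set $V_x(8a+1)$ contains $z_j+E_j$, and by Lemma 3 its volume is at most $C|E_j|$. It therefore lies in $z_j+CE_j$, because the convex hull of a unit ball and a point at distance $s$ has volume at least $cs$. For $z\in V_x(t)$, convexity places $z_j+(z-z_j)/(1+t)$ in $V_x(8a+1)$. Hence

$$V_x(t)\subset z_{j(x)}+C(1+t)E_{j(x)}\qquad(t\ge0).$$

Combining this with Lemma 6, we obtain for all $x\in X$, $j'\in J$ and $z\in Z_{j'}$ that

$$z_{j'}+E_{j'}\subset z_{j(x)}+C\big(1+D(x,z)\big)E_{j(x)}. \tag{5}$$

**Lemma 7.** *We have $c\lambda\le\#J\le C\lambda$. For every integer $T\ge1$ there is a coloring $\chi$ of $J$ with at most $CT^d$ colors such that, for every $x\in X$,*

$$\sum_{\substack{j'\ne j(x)\\ \chi(j')=\chi(j(x))}}\ \max_{z\in Z_{j'}}e^{-D(x,z)}\le Ce^{-cT}.$$

*The set $J$, the representatives and the coloring can be found in time $O(n\lambda)$.*

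*Proof.* The cores of $J$ are disjoint subsets of $B$ of volume at least $c/\lambda$, so $\#J\le C\lambda$. The sets $V_x(0)$ cover $B$. Hence so do the sets $z_j+CE_j$ for $j\in J$, and $\#J\ge c\lambda$.

Let $N_j(s)=\{j'\in J:z_{j'}+E_{j'}\subset z_j+sE_j\}$. Comparing volumes gives $\#N_j(s)\le Cs^d$. Join distinct $j,j'$ if $j'\in N_j(T)$ or $j\in N_{j'}(T)$. Every induced subgraph has average degree at most $CT^d$. Removing vertices of least degree one at a time, and coloring them in reverse order, therefore uses at most $CT^d$ colors.

Let $j=j(x)$. If $j'\notin N_j(s)$, then (5) gives $D(x,\cdot)\ge cs-1$ on $Z_{j'}$. Every $j'$ in the sum lies in $N_j(s+1)\setminus N_j(s)$ for some integer $s\ge T$. So the sum is at most

$$\sum_{s\ge T}C(s+1)^de^{-cs}\le Ce^{-cT}.$$

Finally, the computation uses $O(n\,\#J)$ intersection and containment tests between ellipsoids. ∎

### 4.2 The factorization

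Take $T=\lceil C\log(2/\varepsilon)\rceil$, with $C$ large, and the corresponding coloring.

**Local expansion.** For each $j\in J$, choose a simplex containing $z_j+E_j$ and contained in $z_j+dE_j$. Let $w_j(z)\in\mathbb R^{d+1}$ be the barycentric coordinates of $z$ in this simplex. Put $a'=12ad$.

For $j=j(x)$, (4) shows that the affine function $a'+D(x,\cdot)-D(j,\cdot)$ takes values in $[0,2a']$ on the simplex. Let $u(x)\in[0,2a']^{d+1}$ list its values at the vertices, so that

$$\langle u(x),w_{j(x)}(z)\rangle=a'+D(x,z)-D(j(x),z).$$

The polynomial $Q(t)=e^{-a'}\sum_{i\le T}t^i/i!$ satisfies

$$(1-\varepsilon/2)e^{t-a'}\le Q(t)\le e^{t-a'}\qquad(0\le t\le2a').$$

Multiply its term of degree $i$ by $(\sum_lw_l)^{T-i}$. For probability vectors $w$ this gives

$$Q(\langle u(x),w\rangle)=\sum_{|\alpha|=T}q_\alpha(x)\,w^\alpha,$$

with $\binom{T+d}{d}$ nonnegative coefficients $q_\alpha(x)$.

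**Shifts.** Let $\mathcal B$ be the random subset of $2B$ drawn in step 4. Apply Lemma 4 in the ball $2B$. With probability at least $1-\delta/2$, the set $\mathcal B$ meets $y+Z_j$ for every $y\in B$ and every $j\in J$. Choose $b(j,y)\in\mathcal B$ such that

$$z(j,y):=b(j,y)-y\in Z_j .$$

**Factors.** Index the columns by triples $(b,g,\alpha)$, where $b\in\mathcal B$, $g$ is a color and $|\alpha|=T$. Define

$$\begin{aligned}
U_{x,(b,g,\alpha)}&=\mathbf 1\{\chi(j(x))=g\}\;e^{\langle x,b\rangle-\phi(x)}\,q_\alpha(x),\\
W_{y,(b,g,\alpha)}&=\sum_{j:\ \chi(j)=g,\ b(j,y)=b}e^{\phi(j)-\langle j,\,b-y\rangle}\,w_j(b-y)^\alpha .
\end{aligned} \tag{6}$$

**Proposition 2.** *The matrices $U$ and $W$ are nonnegative and have at most $CT^{2d}\,\#\mathcal B$ columns. For all $x\in X$ and $y\in B$,*

$$\big|\log(UW^\top)_{xy}-\langle x,y\rangle\big|\le\varepsilon .$$

*Proof.* The first sentence follows from the construction. For $z=b-y$ we have

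$$\langle x,b\rangle-\phi(x)+\phi(j)-\langle j,z\rangle=\langle x,y\rangle+D(j,z)-D(x,z).$$

Summing over the columns therefore gives

$$\frac{(UW^\top)_{xy}}{e^{\langle x,y\rangle}}=\sum_{j:\ \chi(j)=\chi(j(x))}e^{D(j,z(j,y))-D(x,z(j,y))}\,Q\big(\langle u(x),w_j(z(j,y))\rangle\big).$$

The term $j=j(x)$ lies in $[1-\varepsilon/2,1]$. Every other term is nonnegative and at most $e^{a+a'}e^{-D(x,z(j,y))}$. By Lemma 7, these other terms sum to at most $Ce^{-cT}\le\varepsilon$. So the ratio lies in $[1-\varepsilon/2,1+\varepsilon]\subset[e^{-\varepsilon},e^\varepsilon]$. ∎

## 5 Proof of Theorem 1

**Upper bound.** Undo the diagonal scaling of Section 2.1 in the factors $U$ and $W$. Lemma 5 and Proposition 2 then give the error and rank bounds of part 2, for every finite $Y$. Taking $\delta=1/2$ gives the upper bound in part 1.

**Runtime analysis.** Steps 1 to 3 take time $\tilde O(n\lambda L)$ by Lemmas 5 and 7. Finding all the points $b(j,y)$ by exhaustive search costs $O(\#Y\,\#J\,\#\mathcal B)=\tilde O(n\lambda^2)$. Forming (6) costs $\tilde O(n\lambda)$.

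**Lower bounds.** Call a square matrix *nearly diagonal* if it is positive, has unit diagonal, and has off-diagonal row sums at most $1/10$.

**Lemma 8.** *Suppose that an $N\times N$ kernel matrix has a nearly diagonal scaling. Then every $\tilde K$ satisfying (1) has rank $N$. Moreover, there are marginals for which every coupling within $\ell_1$ distance $1/2$ of $P^\eta$ has rank at least $2N/5$.*

*Proof.* Since $1/e>e/10$, the same scaling of $\tilde K$ is strictly diagonally dominant, and hence invertible.

Next, normalize the rows of the nearly diagonal matrix to have sum $1/N$. The result is a diagonal scaling of the kernel, so it equals $P^\eta$ for its own marginals. Its trace is at least $10/11$. Any coupling $\hat P$ within distance $1/2$ therefore has trace at least $2/5$. The eigenvalues of the stochastic matrix $N\hat P$ have modulus at most one, so its rank is at least its trace. ∎

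Fix a constant $T$ for which the bound in Lemma 7 is at most $e^{-2a}/10$, and let $J_1$ be a largest color class. Then $\#J_1\ge c\lambda$. Pick any points $y_j\in Z_j$ for $j\in J_1$. The matrix

$$\big(e^{D(j,y_j)-D(j,y_{j'})}\big)_{j,j'\in J_1}$$

is a scaling of the kernel, and it is nearly diagonal. Lemma 8 gives the lower bound in part 1, and also part 3. ∎

The lower bound holds for every $Y$ that meets all the cores. By Lemma 4, a uniform sample of $C\lambda\log(\lambda/\delta)$ points does so with probability $1-\delta$. Thus a random $Y$ is nearly as hard as the worst one.

## 6 Adaptivity: data of low intrinsic dimension

Throughout this section let $g=\lceil d/k\rceil$. Summing the geometric series gives

$$\theta(k,d)=k-\frac{(g+1)k-d}{2^g}. \tag{7}$$

### 6.1 General results: sets of dimension $k$

We prove part 1 of Theorem 2. By (3), the semi-axes of each $E_j$ lie in $[c/\lambda,1]$. Round them up to powers of two, and apply the pigeonhole principle to the class $J_1$ of Section 5. This yields $J_0\subset J_1$ with

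$$\#J_0\ge c\lambda/\log^d(2\lambda), \tag{8}$$

and numbers $e_1,\dots,e_d\in(0,1]$ that are within a factor two of the semi-axes of $E_j$ for every $j\in J_0$. The directions of the axes may vary with $j$.

**Lemma 9.** *Let $\rho\ge1$ and $f_i=\max(e_i,1/\rho)$. Any ball of radius $\rho$ contains at most $C\prod_{i=1}^d\min(1/f_i,\rho f_i)$ points of $J_0$.*

*Proof.* Let the ball have center $x_0$, and put $F_j=E_j+\rho^{-1}B$. Take distinct $j,j'\in J_0$ in the ball, and set

$$\Delta=D(j,z_{j'})+D(j',z_j).$$

The choice of $J_1$ ensures that $\Delta\ge4a$. Hence

$$\langle j-j',z_j-z_{j'}\rangle=\Delta-D(j,z_j)-D(j',z_{j'})\ge\Delta/2 .$$

Lemma 6, the inclusion (5) and the bound $\|j-j'\|\le2\rho$ give

$$j-j'\in C\Delta F_j^\circ,\qquad z_j-z_{j'}\in C\Delta F_j,\qquad F_{j'}\subset C\Delta F_j,$$

and the same statements with $j$ and $j'$ exchanged.

Let $c_0\in(0,1]$, and take $x\in j+c_0F_j^\circ$, $z\in z_j+c_0F_j$, $x'\in j'+c_0F_{j'}^\circ$ and $z'\in z_{j'}+c_0F_{j'}$. Expanding the inner product, we find

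$$\langle x-x',z-z'\rangle\ge\Delta/2-Cc_0\Delta>0$$

when $c_0$ is a small enough constant. It follows that the sets

$$\Omega_j=\rho^{-1}\big(j-x_0+c_0F_j^\circ\big)+z_j+c_0F_j$$

are pairwise disjoint. Indeed, a common point would give $x-x'=-\rho(z-z')$.

All the sets $\Omega_j$ lie in $5B$, since $F_j^\circ\subset\rho B$ and $F_j\subset2B$. The body $F_j$ is within a constant factor of an ellipsoid with semi-axes $f_i$. So $F_j^\circ$ is within a constant factor of the ellipsoid with the same axes and semi-axes $1/f_i$. Therefore

$$|\Omega_j|\ge c\prod_i\max\big(f_i,1/(\rho f_i)\big),$$

and comparing volumes finishes the proof. ∎

Write $e_i=L^{-\beta_i}$, and take $\rho=L^t$ with $t\in[0,1]$. Then $\min(1/f_i,\rho f_i)=L^{\tau_t(\beta_i)}$, where

$$\tau_t(\beta)=2\min(\beta,t/2)-\min(\beta,t).$$

The rescaled set $X$ is covered by $AL^{k(1-t)}$ balls of radius $L^t$. So Lemma 9 gives

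$$\#J_0\le CA\,L^{\,k(1-t)+\sum_i\tau_t(\beta_i)}\qquad(0\le t\le1). \tag{9}$$

We take a weighted geometric mean of these bounds. Give weight $2^s$ to $t=2^{-s}$ for $s=0,\dots,g-1$, and an extra weight $1$ to $t=1$. The total weight is $2^g$, and the weighted sum of $1-t$ is $2^g-g-1$. The weighted sum of $\tau_t(\beta)$ telescopes:

$$\tau_1(\beta)+\sum_{s=0}^{g-1}2^s\tau_{2^{-s}}(\beta)=\tau_1(\beta)-\min(\beta,1)+2^g\min(\beta,2^{-g})\le1 .$$

The mean exponent in (9) is therefore at most $(k(2^g-g-1)+d)/2^g$, which equals $\theta$ by (7). Together with (8), this gives $\lambda\le CAL^\theta\log^d(2\lambda)$. In particular $\log(2\lambda)\le C\log(AL)$, and part 1 follows. ∎

### 6.2 Sharpness: data on a Lipschitz graph

We prove part 2 of Theorem 2. We may assume that $L$ exceeds a large constant, since otherwise a single point suffices. Define

$$n_1=\lfloor c\sqrt L\rfloor,\qquad n_{l+1}=\lfloor\sqrt{n_l}/2\rfloor\quad(l<g).$$

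Let $\mathcal S$ be the set of integer vectors $s$ with $0\le s_i<n_{\lceil i/k\rceil}$ for $1\le i\le d$. Since $n_l\ge cL^{2^{-l}}$, we have $\#\mathcal S\ge cL^\theta$.

Let $\Lambda$ be the diagonal matrix with entries $n_{\lceil i/k\rceil}$. Let $G$ be the invertible linear map that replaces $v_i$ by $v_i+v_{i+k}+v_{i+2k}+\cdots$ for $i\le k$, and leaves the other coordinates unchanged. Fix $\gamma=\gamma(d)$ such that $\sum_{s\in\mathbb Z^d\setminus\{0\}}e^{-\gamma\|s\|^2/2}\le1/10$. For $s\in\mathcal S$, put

$$x_s=C_3\gamma\,G\Lambda s,\qquad y_s=C_3^{-1}G^{-\top}\Lambda^{-1}s .$$

Choose the constant $C_3$ so that every $y_s$ lies in $B$. Then choose the constant in $n_1$ so that every $x_s$ lies in $LB$.

We have $\langle x_s,y_{s'}\rangle=\gamma\langle s,s'\rangle$. So the kernel matrix is a diagonal scaling of $(e^{-\gamma\|s-s'\|^2/2})_{s,s'}$, which is nearly diagonal. By Lemma 8, the set $X=\{x_s\}$ has $r_1(X)\ge cL^\theta$.

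It remains to check that $X$ lies on a Lipschitz graph. Fix $i\le k$, and consider the coordinates $i,i+k,i+2k,\dots$ of $v=\Lambda(s-s')$. Suppose that the first nonzero one is the $l$th, with absolute value $\omega\ge n_l$. The later ones have total absolute value at most

$$\sum_{l'>l}n_{l'}^2\le\frac14\sum_{l'\ge l}n_{l'}\le\frac{n_l}2 .$$

Hence $|(Gv)_i|\ge\omega/2$, while the coordinates $i+k,i+2k,\dots$ of $Gv$ have total absolute value at most $3\omega/2$. On $X$, the last $d-k$ coordinates are therefore a $3$-Lipschitz function of the first $k$. Kirszbraun's theorem extends this function to $\mathbb R^k$. ∎

**Remark (both sets of dimension $k$).** Let $d=gk$, $m=\lfloor cL^{1/(g+1)}\rfloor$ and $s\in\{0,\dots,m-1\}^d$. Put

$$(x_s)_i=d^{-1/2}Lm^{-\lceil i/k\rceil}s_i,\qquad (y_s)_i=d^{-1/2}m^{\lceil i/k\rceil-g-1}s_i .$$

Both sets have dimension $k$ with constant $C$, because each refinement of scale by a factor $m$ resolves $k$ new coordinates. Also $\langle x_s,y_{s'}\rangle=\gamma'\langle s,s'\rangle$, with $\gamma'\ge\gamma$ if $c$ is small. Lemma 8 gives rank at least $cL^{kd/(k+d)}$. The worst-case exponent for two sets of dimension $k$ thus lies between $kd/(k+d)$ and $\theta(k,d)$, and tends to $k$ as $d\to\infty$. We leave its exact value open.

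### 6.3 Data on a manifold of positive reach

We prove part 3 of Theorem 2. After rescaling, the reach is at least $\varrho L$. By Federer (1959, Theorem 4.18), every vector $w$ normal to the manifold at $x$ satisfies

$$\langle x'-x,w\rangle\le\frac{\|w\|\,\|x'-x\|^2}{2\varrho L}\qquad(x'\in X).$$

Take $\phi(x)=\|x\|^2/(4L)$. Let $z=x/(2L)+w+v$, where $w$ is normal with $\|w\|\le\varrho/4$ and $v$ is tangent with $\|v\|\le1/(4\sqrt L)$. Then $z\in B$. Writing $h=x'-x$, we have

$$D(x,z)=\max_{x'}\Big\{\langle h,w+v\rangle-\frac{\|h\|^2}{4L}\Big\}\le\sup_h\Big\{\|h\|\|v\|-\frac{\|h\|^2}{8L}\Big\}\le\frac18 .$$

Hence $M_\phi(x)\ge c\varrho^{d-k}L^{-k/2}$ for every $x$, and Proposition 1 gives the claim. The bound for arbitrary $X$ is the case in which the manifold is $\mathbb R^d$. ∎

## 7 A lower bound for the Nyström method

To prove Theorem 3, we build a signed measure on the grid that annihilates all the kernel functions, after a common rescaling, and yet is close to a probability measure. We need a point near which a given polynomial varies slowly.

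**Lemma 10.** *Let $I=[1,1+1/(2\sqrt d)]$, and let $m$ exceed a large constant. Let $P\ne0$ be a polynomial on $\mathbb C^d$ of degree at most $m$ in each variable. There is $w\in I^d$ with $P(w)\neq0$ such that, with $\Gamma=Cm\log^2m$,*

$$\Big|\frac{P(w+\zeta)}{P(w)}-1\Big|\le4\Gamma\|\zeta\|_\infty e^{\Gamma\|\zeta\|_\infty}\qquad(\zeta\in\mathbb C^d,\ \|\zeta\|_\infty\le4).$$

The proof is in Appendix A.

*Proof of Theorem 3.* After rescaling, $X=\mathbb Z^d\cap LB$ and $Y=X/L$. The columns of $\tilde K$ are combinations of the functions $e^{\langle x,b_l\rangle}$.

Let $m=\max(m_0,\lceil r^{1/d}\rceil)$, where $m_0$ is a large constant. Since $(m+1)^d>r$, there is a nonzero real polynomial $P(z)=\sum_\alpha p_\alpha z^\alpha$, of degree at most $m$ in each variable, that vanishes at $e^{b_1},\dots,e^{b_r}$. Here and below, exponentials and logarithms of vectors are taken coordinatewise.

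Take $w$ from Lemma 10 and put $y_0=\log w\in B$. The signed measure $\nu(\alpha)=p_\alpha w^\alpha/P(w)$ on $\mathbb Z^d$ annihilates each function $e^{\langle x,b_l-y_0\rangle}$. Its Fourier transform is $\hat\nu(\omega)=P(w_1e^{i\omega_1},\dots,w_de^{i\omega_d})/P(w)$. So Lemma 10 gives

$$|\hat\nu(\omega)-1|\le8\Gamma\|\omega\|_1e^{2\Gamma\|\omega\|_1}\qquad(\omega\in[-\pi,\pi]^d).$$

*Smoothing.* Let $\Lambda=\Gamma\log^dm$, which is at least $4\Gamma$. For each integer $1\le s\le\pi\Lambda$, take the uniform distribution on $\{0,\dots,N_s-1\}$, where $N_s=\lceil e\pi\Lambda/s\rceil$. At a frequency $t\in[-\pi,\pi]$, its Fourier transform has modulus at most $\pi/(N_s|t|)$. This is at most $1/e$ when $s\le\Lambda|t|$.

Convolve these distributions, and let $h$ be the product of $d$ copies of the result. Then $h$ is a probability measure with

$$|\hat h(\omega)|\le e^{d-\Lambda\|\omega\|_1}.$$

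Both $h$ and $\sigma=\nu*h$ are supported in $[0,S]^d$, where $S=C\Lambda\log\Lambda\le Cm\log^{d+3}m$. By the Cauchy–Schwarz inequality and Parseval's identity,

$$\|\sigma-h\|_1\le CS^{d/2}\Big(\int\Gamma^2\|\omega\|_1^2e^{-\Lambda\|\omega\|_1}\,d\omega\Big)^{1/2}\le C\,\frac\Gamma\Lambda\log^{d/2}\Lambda\le\frac1{100},$$

provided that $m_0$ is large.

*Conclusion.* Suppose that $dS\le L$. Then $\sigma$ and $h$ are supported in $X$. Round the coordinates of $y_0$ down to obtain $y\in Y$ with $\|y-y_0\|_\infty\le1/L$, and set

$$f(x)=\tilde K_{xy}\,e^{-\langle x,y_0\rangle}.$$

By (1), we have $e^{-2}\le f\le e^2$ on $\mathbb Z^d\cap[0,S]^d$. On the other hand, $f$ is a combination of the functions $e^{\langle x,b_l-y_0\rangle}$, and $\sigma$ annihilates these because $\nu$ does. Thus

$$0=\sum_x\sigma(x)f(x)\ge e^{-2}-e^2/100>0,$$

a contradiction. Therefore $L<dS\le Cm\log^{d+3}m$. Since $m\le Cr^{1/d}$, the theorem follows. ∎

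## Appendix A. Proof of Lemma 10

We use the following case of the Hadamard representation of subharmonic functions (Hayman and Kennedy, 1976, Chapter 4). If $v\not\equiv-\infty$ is subharmonic on $\mathbb C$ and $v(z)\le m\log^+|z|+O(1)$, then

$$v(z)=\text{const}+\int\big(\log|z-s|-\log^+|s|\big)\,d\mu(s)$$

for a positive measure $\mu$ of mass at most $m$. Consequently, for $\rho>0$,

$$\int_I\Big(\max_{|\zeta|\le\rho}v(t+\zeta)-v(t)\Big)dt\le\int\!\!\int_I\log\Big(1+\frac\rho{|t-s|}\Big)\,dt\,d\mu(s)\le Cm\rho\log\Big(2+\frac1\rho\Big). \tag{10}$$

Let $u_0=\log|P|$. Obtain $u_i$ from $u_{i-1}$ by maximizing over complex perturbations of the $i$th variable of modulus at most $\rho$. As a function of that variable, $u_{i-1}$ is the logarithm of the largest modulus in a compact family of polynomials of degree at most $m$. So (10) applies to it for almost every value in $I^{d-1}$ of the other variables.

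Summing over $i$ shows that the nonnegative function

$$G_\rho(w)=u_d(w)-u_0(w)=\log\max_{\|\zeta\|_\infty\le\rho}\Big|\frac{P(w+\zeta)}{P(w)}\Big|$$

has mean at most $Cm\rho\log(2+1/\rho)$ over $w\in I^d$. The sum of $G_\rho/\rho$ over the powers of two $\rho\in[m^{-2},4]$ therefore has mean at most $Cm\log^2m$. Choose $w$ with $P(w)\neq0$ at which this sum is at most its mean. Since $G_\rho$ increases with $\rho$, we obtain

$$G_\rho(w)\le\Gamma\rho\qquad\text{for all }\rho\in[m^{-2},4].$$

For large $m$, this interval contains $1/\Gamma$. If $\|\zeta\|_\infty\ge1/\Gamma$, then $|P(w+\zeta)/P(w)-1|\le2e^{\Gamma\|\zeta\|_\infty}$, which implies the claim. On the polydisc of radius $1/\Gamma$, the function $P(w+\zeta)/P(w)-1$ is bounded by $e+1<4$ and vanishes at the origin. The Schwarz lemma gives the claim there. ∎
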